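# Monotone First-order Generalized Disjunctive Programming: A Dichotomy for the Nested Hull Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Disjunctive Programming (GDP) models are usually written once, with conjunctions and disjunctions that range over index sets, and are then instantiated on data. This work determines on which classes of data the Hull reformulation of such nested models is strong. The models considered are monotone: a nonnegative linear cost is minimized, and raising a variable never destroys feasibility. They have any fixed number of levels, and they combine first-order conditions on an index graph with singly indexed constraints of three kinds (sparse convex, pooled concave, and *at least* cardinality).

We prove that the nested Hull relaxation is within a factor $n^{o(1)}$ of the optimum whenever the $n$-vertex index graphs come from a *monadically dependent* class. Examples are planar networks, networks of bounded degree, and the precedence relations of trees. Conversely, on every class that is closed under induced subgraphs and is not monadically dependent, there is a linear model for which all cost-independent linear relaxations of polynomial size lose a polynomial factor. The traditional single-level reformulation can lose a factor $n-1$ even on edgeless graphs.

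## 1. Introduction

GDP describes discrete-continuous decisions through algebraic constraints and logic (Raman & Grossmann, 1994). When decisions form a hierarchy, the disjunctions are naturally nested. The customary treatment extracts the inner disjunctions and adds slack disjuncts (Vecchietti & Grossmann, 2000). Perez and Grossmann (2023) keep the nesting, add cardinality predicates, and prove that the resulting Hull relaxation is at least as tight as the single-level one. In their superstructure example, the relaxation gap falls from 3163% to 9%.

That comparison does not say how far the nested bound can be from the optimum, or whether some other compact formulation could do much better. Since a model is reused on many data sets, both questions are best asked for a fixed model and a class of data. The conjunctions and disjunctions over index sets then become the quantifiers of a first-order sentence.

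Several earlier results bear on these questions. Fiorini et al. (2021) analyze relaxations built by alternating intersections and convex hulls, in terms of the inequalities that they satisfy. Gajarský et al. (2018) give extended formulations for first-order properties of fixed-size tuples in sparse graphs. For models that are set covering problems, gap bounds follow from Chan et al. (2012); see Dumas (2026) for a recent application to dense graphs. For arbitrary nesting, Dawar et al. (2006) give approximation schemes for unweighted problems on graphs excluding a minor. Dvořák (2022) treats weighted monotone maximization on classes of bounded expansion. He observes that his method gives only an additive error for minimization, and asks for a constant factor there. Monadic dependence is a much weaker assumption than bounded expansion, and is the subject of recent work on the limits of first-order model checking (Dreier et al., 2024, 2026c).

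The present work answers both questions, up to subpolynomial factors, for the monotone models defined in Section 3.1. For a class of index graphs closed under induced subgraphs, we show that the following are equivalent:

1. The class is monadically dependent.
2. The nested Hull relaxation of every such model has gap $n^{o(1)}$.
3. Every such linear model has cost-independent linear relaxations of polynomial size and gap $n^{o(1)}$.

The relaxation in the second statement is the ordinary one. It uses no cuts, basic steps, or decomposition of the graph, and the guarantee is uniform over all costs and numerical data. The factor is subpolynomial rather than constant, and the constants hidden in it are not estimated.

Section 2 collects background material. Section 3 defines the models and proves the two theorems behind the equivalence. Section 4 gives examples, and Section 5 concludes.

## 2. Background: Nested Disjunctions and Monadic Dependence

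### 2.1. Hull Relaxation of Monotone Models

Let $V$ be a finite set. A set $P\subseteq\mathbb R_+^V$ is *monotone* if $x\in P$ and $x'\ge x$ imply $x'\in P$. Unions, intersections, and convex hulls preserve monotonicity.

The nested Hull reformulation gives each disjunct a copy of the continuous variables and an indicator. Within a disjunction, these add up to the copy and the indicator of the parent disjunct. For closed monotone convex constraints, the continuous relaxation therefore projects onto the set obtained by reading $\wedge$ as intersection and $\vee$ as the convex hull of the union (Balas, 1985; Ceria & Soares, 1999).

We use three elementary facts about monotone sets $P$ and $P'$. All random points are nonnegative and have finite support. First, for $p>0$,

$$\mathbb E\xi\le x\ \text{ and }\ \Pr[\xi\in P]\ge p\quad\Longrightarrow\quad x/p\in\operatorname{conv}P, \tag{1}$$

because $x/p\ge\mathbb E[\xi\mid\xi\in P]$. Second, since $P+P'\subseteq P\cap P'$,

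$$\operatorname{conv}P+\operatorname{conv}P'\subseteq\operatorname{conv}(P\cap P'). \tag{2}$$

Third, $\operatorname{conv}P$ is closed if $P$ is closed. To see this, write each term of a convergent sequence as a convex combination of $|V|+1$ points of $P$. Pass to a subsequence along which the weights converge, as do the points with positive limiting weight. The limit of the sequence dominates the limiting combination of those points.

### 2.2. Monadically Dependent Classes

A *data formula* is a first-order formula about a graph with colored vertices. It may use adjacency, equality, colors, and negation. A class $\mathcal C$ of finite graphs is *monadically dependent* if no single data formula $\eta(u,v)$ produces all finite graphs, as induced subgraphs of the graphs that it defines on colorings of members of $\mathcal C$. The class is *hereditary* if it is closed under induced subgraphs.

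A *flip* of $G$ is obtained by partitioning its vertices and complementing adjacency between chosen pairs of parts, which need not be distinct. The flip has $s$ *parameters* if its parts are determined by adjacency and equality to $s$ chosen vertices. It then has at most $3^s$ parts. We write $N_R^F(v)$ for the ball of radius $R$ around $v$ in a graph $F$.

The following results hold for $G=(V,E)$ in a monadically dependent class. The bounds do not depend on $G$.

- **(G1)** For a data formula $\psi(\bar u;\bar v)$, the sets $\{\bar u:\psi(\bar u;\bar v)\}$ form a family of bounded VC dimension (Baldwin & Shelah, 1985).
- **(G2)** For a data formula $\psi(w,v)$, a nonempty $A\subseteq V$, and $\varepsilon>0$, there are $O(|A|^{1+\varepsilon})$ distinct sets $\{v\in A:\psi(w,v)\}$. Dreier et al. (2026a) prove this for adjacency. It extends to $\psi$ because graphs defined by a fixed formula again form a monadically dependent class.
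- **(G3)** Given $R$ and a probability measure $\mu$ on $V$, some flip $F$ satisfies $\mu(N_R^F(v))\le1/4$ for all $v$ with $\mu(v)\le1/4$. Its number of parts is bounded independently of $\mu$ (Bonnet et al., 2025).
- **(G4)** For every flip $F_0$ with boundedly many parts, there is a flip $F$ with boundedly many parameters such that the ends of each edge of $F$ are within distance 5 in $F_0$ (Bonnet et al., 2022a; Toruńczyk, 2023).

We also use three results on finite set systems of bounded VC dimension, together with the Sauer–Shelah bound that such a system has polynomially many traces on any subset.

- **(V1)** Every probability measure is approximated on all members, to any fixed accuracy, by the uniform measure on a sequence of bounded length (Vapnik & Chervonenkis, 1971). With the minimax theorem and the dual system, this gives the following. If for every probability measure some member has measure at most $1/3$, then there is a list of members, of fixed bounded length, such that every point lies in fewer than half of them (Moran & Yehudayoff, 2016).
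- **(V2)** Every nonempty system has a member that is determined, within the system, by its values on boundedly many points (Chen et al., 2016).
- **(V3)** Suppose that any $j$ members cut the $n$ points into $O(j^D)$ cells, where $D>1$. Then the points can be ordered so that each member separates $O(n^{1-1/D}\log n)$ consecutive pairs (Chazelle & Welzl, 1989).

## 3. First-order Formulation for Multi-level Hierarchies

### 3.1. Monotone First-order GDP

The data form a colored graph $G=(V,E)$ with $n$ vertices, and each vertex $v$ carries a variable $x_v\ge0$. Vertices may represent units, streams, periods, or requirements.

A *constraint symbol* $P$ has one index $u$. A data formula $\sigma(u,v)$ gives its scope $T(u)=\{v:\sigma(u,v)\}$. Three kinds of symbols are allowed.

- **Sparse.** $P(u)$ is any closed monotone convex set that depends only on the variables in $T(u)$. For a fixed $\tau$, no $\tau$ indices have $\tau$ variables common to their scopes. This holds, for example, if scopes have bounded size or each variable lies in boundedly many scopes.
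- **Pooled.** $P(u)$ is the constraint $\sum_{v\in T(u)}f_v(x_v)\ge b_u$, where each $f_v$ is continuous, concave, and nondecreasing.
- **Cardinality.** $P(u)$ is $\Lambda(m_u,\,[x_v\ge a_v]\ \forall v\in T(u))$, meaning that at least $m_u$ of the listed inequalities hold. Here $m_u$ is any integer and $a_v>0$.

The last two kinds need no sparsity assumption. The convex hull of a cardinality constraint is $\sum_{v\in T(u)}\min\{1,x_v/a_v\}\ge m_u$, which is linear after adding one variable per term.

A *template* is a sentence $\varphi$ built from data formulas and constraint symbols by $\wedge,\vee,\forall,\exists$. Negation occurs only inside data formulas. The template fixes the scope formulas and $\tau$. An *instance* supplies the colored graph and the sets, functions, and numbers in the constraints. The template is *linear* if its sparse and pooled constraints are restricted to single linear inequalities.

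For a subformula $\theta(\bar u)$, let $S_\theta(\bar u)\subseteq\mathbb R_+^V$ be the set of points that satisfy it. This set is closed and monotone. The **Monotone First-order GDP** is

$$\min\{c^\top x:\ x\in S_\varphi\},\qquad c\ge0. \tag{FO-GDP}$$

Expanding the quantifiers over $V$ gives a multi-level nested GDP whose only Boolean logic constraints link each disjunction to its parent. Its **nested Hull relaxation** is $H_\varphi$, where $H=\operatorname{conv}S$ for data formulas and constraints, and

$$H_{\forall v\theta}(\bar u)=\bigcap_{v}H_\theta(\bar u,v),\qquad H_{\exists v\theta}(\bar u)=\operatorname{conv}\bigcup_{v}H_\theta(\bar u,v).$$

The rules for $\wedge$ and $\vee$ are analogous. For a fixed linear template, $H_\varphi$ is the projection of a linear program of size $n^{O(1)}$.

A relaxation $Q\supseteq S_\varphi$ has *gap at most* $\rho$ if $\inf_{S_\varphi}c^\top x\le\rho\inf_Qc^\top x$ for every $c\ge0$. Below, "bounded" means bounded independently of the instance. The symbol $n^{o(1)}$ denotes a quantity that is $O(n^\varepsilon)$ for every $\varepsilon>0$, uniformly over instances.

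### 3.2. Layerings of the Index Graph

Throughout this subsection, $G$ belongs to a fixed monadically dependent class and $n\ge2$.

A *layering* of depth $R\ge2$ is a map $h:V\to\{0,\dots,R\}$. Its *core* is $h^{-1}(0)$, and its *interior* is $D(h)=\{v:h(v)<R\}$. It has *rank at most* $M$ if, for each $i\le R-2$, the vertices with $h\ge i+2$ have at most $M$ different neighborhoods in $\{h\le i\}$.

Two observations will be used repeatedly. For a flip $F$ and a set $A$, the layering

$$h_{F,A}(v)=\min\{R,\operatorname{dist}_F(v,A)\} \tag{3}$$

has rank at most the number of parts of $F$. Indeed, $F$ has no edges between layers that differ by two or more, so adjacency in $G$ between such layers is determined by the parts. Also, the rank of a pointwise maximum of layerings is at most the sum of their ranks.

The goal is Proposition 1, which provides layerings of bounded rank whose interiors overlap little. It is close in spirit to the merge-width theorem of Dreier et al. (2026b), which we do not use. The first lemma extends (G2) to tuples of parameters. It combines the coding of types by Eshel and Kaplan (2021) with random isolation (Valiant & Vazirani, 1986).

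*Lemma 1.* For a data formula $\psi(w;y_1,\dots,y_k)$, a nonempty $A\subseteq V$, and $\varepsilon>0$, there are $O(|A|^{1+\varepsilon})$ distinct traces $\{\bar y\in A^k:\psi(w;\bar y)\}$, $w\in V$.

*Proof.* By (G1), the traces have bounded VC dimension. Fix a trace $X$ and a probability measure $\mu$ on $A^k$. By (V1), there is a bounded sample such that every trace $X'$ agreeing with $X$ on the sample has $\mu(X\triangle X')\le1/3$. By (V2), one such $X'$ is determined among all traces by its values on $s$ points, with $s$ bounded. Apply the second part of (V1) to the sets $X\triangle X'$, where $X'$ ranges over traces determined in this way. It follows that $X$ is the pointwise majority of a bounded number $m$ of them.

Thus $X$ is specified by $ms$ truth values and a *code* in $A^D$, where $D=msk$. Losing a constant factor in the count, we restrict attention to one pattern of truth values. With $A$ as a color, "$\bar z$ is a code for the trace of $w$" is a data formula, and each $\bar z$ codes at most one trace.

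Put $L=\lceil\log_2|A|\rceil+1$. Draw independent subsets $A_1,\dots,A_D$ of $A$ as follows: choose a rate uniformly from $2^{-1},\dots,2^{-L}$, and keep each element independently at that rate. Any fixed nonempty subset of $A$ meets $A_i$ in exactly one element with probability at least $1/(8L)$.

Define $z_i(w)$ successively as the unique $z\in A_i$, if there is exactly one, such that $(z_1(w),\dots,z_{i-1}(w),z)$ extends to a code for the trace of $w$ in $A^D$. For some choice of the subsets, all $D$ values are defined for at least a fraction $(8L)^{-D}$ of the traces under consideration.

These traces have distinct codes, so at most $D^D$ of them give the same set $\{z_1(w),\dots,z_D(w)\}$. Membership in this set is a data formula in the additional colors $A,A_1,\dots,A_D$. By (G2), there are $O(|A|^{1+\varepsilon/2})$ such sets, and the lemma follows. *QED*

*Lemma 2.* For each $R$ there are constants $s,m,C$ with the following property. For every $Y\subseteq V$, there is a family $\mathcal F$ of at most $(|Y|+2)^C$ flips with $s$ parameters such that every vertex $w$ has $F_1,\dots,F_m\in\mathcal F$ with

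$$Y\cap N_R^{F_1}(w)\cap\dots\cap N_R^{F_m}(w)\subseteq\{w\}. \tag{4}$$

*Proof.* Assume $Y\ne\emptyset$. Given a probability measure $\mu$, apply (G3) with radius $5R$. Isolate the at most three vertices of measure above $1/4$, which increases the number of parts by a bounded factor. Then apply (G4). The result is a flip $F$ with a bounded number $s$ of parameters such that $\mu(N_R^F(w)\setminus\{w\})\le1/4$ for every $w$.

The punctured balls $N_R^F(w)\setminus\{w\}$, over all flips with $s$ parameters, have bounded VC dimension by (G1). Hence every probability measure on $Y$ is approximated on them, within $1/12$, by a sequence from $Y$ of bounded length. For each such sequence, put into $\mathcal F$ the flip just constructed for its uniform measure.

Now fix $w$. For every probability measure on $Y$, some $F\in\mathcal F$ gives the punctured ball of $w$ measure at most $1/3$. The second part of (V1) yields (4). *QED*

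The next lemma reduces an arbitrary rank to a constant, at a polynomial price in the number of layerings.

*Lemma 3.* For each $R$ there are constants $M,C$ with the following property. If $h$ has depth $R$ and rank at most $K$, then its core is covered by the cores of at most $(K+2)^C$ layerings $h'\ge h$ of depth $R$ and rank at most $M$.

*Proof.* For each $i\le R-2$, choose one vertex with $h\ge i+2$ for each neighborhood that such vertices have in $\{h\le i\}$. The chosen set $Y$ has at most $RK$ elements and misses the core.

Apply Lemma 2 to $Y$. Classify the core vertices by their flips $F_1,\dots,F_m$ and by the traces of their $m$ balls on $Y$. The Sauer–Shelah bound gives polynomially many classes in $K$. For a class $A$, let $g=\max_jh_{F_j,A}$. This layering vanishes on $A$ and has rank at most $M=m3^s$. By (4), it equals $R$ on $Y$.

Put $h'=\max\{h,g\}$, and suppose that $h'(z)\ge i+2$. Either $g(z)\ge i+2$, or $z$ has the same neighborhood in $\{h\le i\}$ as a vertex of $Y$. In both cases, the neighborhood of $z$ in $\{h'\le i\}$ is that of a vertex with $g\ge i+2$. There are at most $M$ of these. *QED*

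*Proposition 1.* For each $R$ there is a constant $M$ such that, for each fixed $k$, the graph $G$ has a family $\mathcal L$ of layerings of depth $R$ and rank at most $M$ satisfying the following with $K=n^{o(1)}$.

(a) Every vertex lies in the interiors of at most $K$ members of $\mathcal L$.

(b) For every $\bar u\in V^k$, there are at most $K$ members of $\mathcal L$ that equal $R$ on all entries of $\bar u$ and whose cores cover all but at most $K$ vertices.

*Proof.* Take $s,m$ from Lemma 2, and fix $0<\delta<1$. All balls of radius $R$ in flips with $s$ parameters are instances of a single formula, since equalities among extra parameters can select the pairs of parts to be complemented. By Lemma 1, any $j$ such balls cut $V$ into $O(j^{1+\varepsilon})$ cells, for every $\varepsilon>0$. By (V3), we can order $V$ so that each ball separates at most $\kappa=O(n^{\delta^2})$ consecutive pairs.

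Let $t=\lceil n^\delta\rceil$. Divide the order into at most $t$ nearly equal intervals, and repeat until only singletons remain. This gives a tree of intervals of depth at most $L=\lceil1/\delta\rceil$.

We attach to each interval $A$ a layering $h_A$ that vanishes on $A$, starting with $h_V=0$. For a nonsingleton interval $U$, let $Y$ contain one vertex from each child, and take $\mathcal F$ from Lemma 2. For each child $A$, set

$$h_A=\max\Big\{h_U,\ \max_{F\in\mathcal F}h_{F,A}\Big\}.$$

Fix a vertex $w$ and its $m$ balls in (4). At most $m\kappa+1$ children of $U$ contain $w$ or are split by one of these balls. For any other child $A$, one of the balls misses the vertex of $Y\cap A$, and hence misses all of $A$. Thus $h_A(w)=R$. Since $h_A\ge h_U$, the number of intervals $A$ with $w\in D(h_A)$ is at most

$$K_0=(L+1)(m\kappa+1)^L=O(n^{2\delta}).$$

Given $\bar u$, call $A$ *open* if $D(h_A)$ contains an entry of $\bar u$. There are at most $kK_0$ open intervals. The maximal intervals that are not open number at most $1+tkK_0$, and they cover everything except the open singletons.

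Each $h_A$ has rank at most $L3^s(t+2)^C$. Replace it by the layerings of Lemma 3. This does not enlarge any interior, and it multiplies the counts by $O(n^{C'\delta})$, where $C'$ is independent of $\delta$. Properties (a) and (b) therefore hold with $K=O(n^{(C'+3)\delta})$. Since $\delta$ is arbitrary, the result follows. *QED*

### 3.3. Tightness of the Nested Hull Relaxation

The difficulty in rounding a nested relaxation is that many disjunctions draw on the same fractional point. Satisfying each one separately would pay for that point many times. We show that the disjunctions can share a small collection of solutions, each paid for within the interior of one layering.

Fix a layering $h$ and a list of nondecreasing functions $\ell:\mathbb R_+^V\to\mathbb R$, called *ports*. A set $\alpha\subseteq\mathbb R_+^V$ is *inner* if it contains $z$ whenever there is a $\xi\in\alpha$ such that $z\ge\xi$ on $D(h)$ and $\ell(z)\ge\ell(\xi)$ for all ports. Inner sets are monotone, and they are closed under arbitrary unions and intersections. The following is a decomposition in the manner of Feferman and Vaught (1959).

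*Lemma 4.* For each subformula $\theta$ there is a width $r\ge2$ such that, for each $M$, some constant $C$ has the following property. Let $h$ have depth $R$ and rank at most $M$, let $0\le i\le R-r$, and divide the free indices of $\theta$ into two tuples $\bar u,\bar v$. Then there are at most $C$ ports, inner sets $\alpha_j(\bar v)$, and monotone sets $\beta_j(\bar u)$ such that

$$S_\theta(\bar u,\bar v)=\bigcup_{j=1}^C\big(\alpha_j(\bar v)\cap\beta_j(\bar u)\big) \tag{5}$$

whenever $h\le i$ on $\bar v$ and $h\ge i+r$ on $\bar u$. The ports do not depend on the values of $\bar u,\bar v$. For a data formula, every factor is $\emptyset$ or $\mathbb R_+^V$.

*Proof.* We use induction, treating data formulas first, with their negations moved to the atoms.

*Data atoms.* An atom whose indices are all on one side is a single factor. Equality across the two sides is false. For adjacency or nonadjacency across the two sides, take $r=2$ and distinguish the at most $M$ neighborhoods in the definition of rank.

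*Connectives.* Take the larger width and merge the lists of ports. The form (5) is preserved by union and, by distributivity, by intersection.

*Quantifiers.* Suppose that the formula under a quantifier on $y$ has width $r'$, and put $r=2r'$. Divide the range of $y$ into two parts. If $h(y)\le i+r'$, append $y$ to $\bar v$ and use the induction hypothesis at $i+r'$. Otherwise, append $y$ to $\bar u$ and use it at $i$.

In either part, a union over $y$ passes to the factors that depend on $y$. For an intersection over $y$, first rewrite (5) as a bounded intersection of sets $\alpha\cup\beta$. Pass the intersection to the terms that depend on $y$, and distribute again. Finally, combine the two parts.

*Constraints.* If the index belongs to $\bar u$, the constraint is a factor $\beta$. Otherwise, call the index $v$, and let $r$ be the width of the scope formula. By (5) for that formula, the outer scope $T(v)\cap\{h\ge i+r\}$ is one of boundedly many sets $T$. The rest of the scope lies in $D(h)$.

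For a pooled constraint, take the sums $\sum_{y\in T}f_y(x_y)$ as ports. For a cardinality constraint, take the counts $|\{y\in T:x_y\ge a_y\}|$. In both cases $P(v)$ is inner.

For a sparse constraint, take as ports the individual variables of those $T$ with $|T|<\tau$. Each larger $T$ is the outer scope of fewer than $\tau$ indices. Thus $P(v)$ is inner unless $v$ belongs to a bounded exceptional set. Each exceptional index $e$ contributes one further term to (5), with the test $v=e$ as its factor $\alpha$ and the fixed set $P(e)$ as its factor $\beta$. *QED*

*Lemma 5.* Fix a monadically dependent class and a subformula $\theta(\bar u,v)$. For all $x,c\ge0$ there is an $x'\ge0$ with $c^\top x'\le n^{o(1)}c^\top x$ such that, for every $\bar u$,

$$x\in\operatorname{conv}\bigcup_vS_\theta(\bar u,v)\quad\Longrightarrow\quad x'\in\bigcup_v\operatorname{conv}S_\theta(\bar u,v). \tag{6}$$

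*Proof.* Let $R$ be the width of $\theta$, and take $M,\mathcal L,K$ from Proposition 1. For each $h\in\mathcal L$, apply Lemma 4 with $i=0$ to obtain ports and factors $\alpha_j^h(v),\beta_j^h(\bar u)$, $j\le C$. Put $K_1=(C+1)K$.

Suppose that $\bar u$ satisfies the left side of (6). Then there is a random pair $(v,\xi)$ with $\xi\in S_\theta(\bar u,v)$ and $\mathbb E\xi=x$. By Proposition 1(b), its outcomes are covered by at most $K$ events $v=v_0$ and at most $CK$ events

$$h(v)=0,\qquad\xi\in\alpha_j^h(v)\cap\beta_j^h(\bar u), \tag{7}$$

where $h=R$ on $\bar u$. One of these events has probability at least $1/K_1$.

If it is $v=v_0$, then $K_1x\in\operatorname{conv}S_\theta(\bar u,v_0)$ by (1). Otherwise, give $\bar u$ the label $(h,j)$ of that event. Again by (1),

$$K_1x\in\operatorname{conv}\beta_j^h(\bar u). \tag{8}$$

For each label in use, choose one tuple with that label and condition its random pair on (7). Under this distribution $\mathbb E\xi\le K_1x$. Write $\xi|_D$ for $\xi$ with its coordinates outside $D$ set to zero. There is an outcome $(v^*,\xi^*)$ such that

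$$c^\top\xi^*|_{D(h)}\le(C+2)K_1\,c^\top x|_{D(h)},\qquad\Pr[\ell(\xi)\ge\ell(\xi^*)]\ge\frac1{C+2}\ \text{ for all ports }\ell. \tag{9}$$

Indeed, each of these at most $C+1$ conditions fails with probability at most $1/(C+2)$. For the first, this is Markov's inequality. For a port, the failing outcomes form an upper tail of probability less than $1/(C+2)$.

Put $y_{h,j}=\xi^*|_{D(h)}$. By (1) and (9), the point $(C+2)K_1x$ lies in $\operatorname{conv}\{z:\ell(z)\ge\ell(\xi^*)\}$ for every port. Since $\alpha_j^h(v^*)$ is inner and contains $\xi^*$, (2) gives

$$y_{h,j}+C(C+2)K_1x\in\operatorname{conv}\alpha_j^h(v^*).$$

Combine this with (8), using (2) and (5). For *every* tuple $\bar u$ with label $(h,j)$, we obtain

$$y_{h,j}+(C+1)^2K_1x\in\operatorname{conv}S_\theta(\bar u,v^*).$$

Hence $x'=(C+1)^2K_1x+\sum_{h,j}y_{h,j}$ satisfies (6). By (9) and Proposition 1(a), the sum costs at most $C(C+2)K_1K\,c^\top x$. Therefore $c^\top x'=O(K^2)\,c^\top x$. *QED*

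*Theorem 1.* Let $\mathcal C$ be monadically dependent, and let $\varphi$ be a template as in Section 3.1. For every $\varepsilon>0$ there is a constant $C=C(\mathcal C,\varphi,\varepsilon)$ such that $H_\varphi$ has gap at most $Cn^\varepsilon$ on every instance whose graph belongs to $\mathcal C$.

*Proof.* For $n=1$ all monotone sets are convex, so assume $n\ge2$. We prove a stronger statement by induction on subformulas $\theta$:

> There is $\rho_\theta=n^{o(1)}$ such that, for all $x,c\ge0$, a single point $z\ge0$ with $c^\top z\le\rho_\theta c^\top x$ belongs to $S_\theta(\bar u)$ for every $\bar u$ with $x\in H_\theta(\bar u)$.

For data formulas and convex constraints, take $z=x$.

For a cardinality symbol, use standard randomized rounding. Put $L=8\ln(4n)$. Independently set $z_v=a_v$ with probability $\min\{1,Lx_v/a_v\}$, and $z_v=0$ otherwise. Suppose that $x\in\operatorname{conv}P(u)$ and that the variables chosen with certainty leave a demand $m'\ge1$. The remaining variables then contribute at least $Lm'$ in expectation. By the Chernoff bound, they fall short of $m'$ with probability at most $e^{-L/8}=1/(4n)$. The cost exceeds $2Lc^\top x$ with probability at most $1/2$, so a suitable $z$ exists.

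For $\theta_1\wedge\theta_2$, add the points obtained for $\theta_1$ and $\theta_2$. For $\theta_1\vee\theta_2$, do the same starting from $2x$, which lies in one of the two relaxations by (1). For $\forall v\,\theta$, use the point obtained for $\theta$.

It remains to treat $\exists v\,\theta$. The induction hypothesis implies

$$\rho_\theta H_\theta(\bar u,v)\subseteq\operatorname{conv}S_\theta(\bar u,v)\subseteq H_\theta(\bar u,v). \tag{10}$$

For the first inclusion, note that the middle set is closed and monotone, and is nonempty whenever the last set is. A point outside it would be strictly separated from it by a nonnegative cost vector, contradicting the hypothesis.

By (10), $x\in H_{\exists v\theta}(\bar u)$ implies $\rho_\theta x\in\operatorname{conv}\bigcup_vS_\theta(\bar u,v)$. Apply Lemma 5 to $\rho_\theta x$. It gives a point $x'$ such that each of these tuples $\bar u$ has a $v$ with $x'\in H_\theta(\bar u,v)$. The induction hypothesis, applied to $x'$, now gives the required $z$, of cost at most $\rho_\theta^2\,n^{o(1)}c^\top x$.

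The template is fixed, so the final factor is $n^{o(1)}$. *QED*

### 3.4. Limits of Linear Relaxations

A *linear relaxation of size* $s$ is a system of $s$ inequalities, with any number of equations and auxiliary variables, whose projection contains $S_\varphi$. It may depend arbitrarily on the instance, but not on the cost vector.

*Theorem 2.* Let $\mathcal C$ be hereditary and not monadically dependent. There is a linear template with the following property. For every $k$ there are $\varepsilon>0$ and arbitrarily large instances on $\mathcal C$ on which every linear relaxation of size at most $n^k$ has gap greater than $n^\varepsilon$.

The proof adapts the method of Chan et al. (2016) to a covering model over a large field. The signed density it uses follows Grigoriev (2001) and Schoenebeck (2008).

*Proof.* Dreier et al. (2024) show that such a class efficiently interprets all graphs. In particular, there are a data formula $\eta$ and a constant $c_0$ such that every sufficiently large graph $J$ is defined by $\eta$ on a subset of some $G\in\mathcal C$ with $|V(G)|\le|V(J)|^{c_0}$. Color that subset to mark requirements, options, and items. The template is

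$$\forall u\Big[\mathrm{Req}(u)\Rightarrow\exists v\Big(\mathrm{Opt}(v)\wedge\eta(u,v)\wedge\forall w\big[\mathrm{Item}(w)\wedge\eta(v,w)\Rightarrow x_w\ge1\big]\Big)\Big]. \tag{11}$$

It says that every requirement has an option all of whose items are bought. Fix an integer $d>\max\{3,8c_0k\}$, and let $m$ be large.

*Equations with no small cover.* For some $\gamma=\gamma(d)\in(0,1)$, the deletion method gives a 3-uniform hypergraph $\mathcal E$ on $[m]$ with at least $m^{1+\gamma}$ edges and no cycles of length at most $2d$ (Erdős & Hajnal, 1966). Put $g=\lfloor m^{\gamma/2}\rfloor$, and choose a prime $q$ between $m^{12}$ and $2m^{12}$. Consider the equations $\sum_{i\in e}a_i=b_e$ over $\mathbb F_q$, for $e\in\mathcal E$.

A set of pairs in $[m]\times\mathbb F_q$ *covers* an equation if it contains the three variable-value pairs of a solution. For uniform random $b_e$, a set of fewer than $gm$ pairs covers each equation independently, with probability at most $m^6/q\le q^{-1/2}$. There are at most $q^{2gm}$ such sets, and $|\mathcal E|>4gm$. We can therefore fix $b$ so that none of them covers all the equations.

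*The instance.* Make $N$ copies of each variable, where $N=m^{C}$ and $C=C(d)$ is a sufficiently large integer. There is an item for each copy and each value. There is a requirement for each equation and each choice of copies of its three variables. Its options are to buy the three items of a solution, or to buy a private exemption item. The graph $J$ describing this system has at most $N^4$ vertices. Thus $n\le N^{4c_0}$ and $n^k+1\le N^{d/2}$.

A vector $\pi\in[N]^m$ selects one copy of each variable. Let $c_\pi$ charge $1/m$ for each item of a selected copy, and $g$ for each exemption whose three copies are selected. All other costs are zero. By the choice of $b$, the optimum for $c_\pi$ is at least $g$.

An assignment $a\in\mathbb F_q^{m\times N}$ gives a feasible point $z_a$, which buys the assigned values and exempts the violated requirements. Let $a_\pi$ be its restriction to the selected copies, and let $\nu(a_\pi)$ count the equations that $a_\pi$ violates. Then $c_\pi^\top z_a=1+g\nu(a_\pi)$.

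Suppose that a relaxation of size $s\le n^k$ has value at least 2 for every $c_\pi$. Fix a lifting of each $z_a$, let $f_t(a)\ge0$ be its slack in inequality $t$, and put $f_0=1$. Linear programming duality gives multipliers $\mu_t(\pi)\ge0$ with

$$g\nu(a_\pi)-1=\sum_{t=0}^s\mu_t(\pi)f_t(a)\qquad\text{for all }a. \tag{12}$$

Discard the functions $f_t$ that vanish identically, and scale the others to have mean 1 under uniform $a$. The left side of (12) is at most $W=g|\mathcal E|$. Hence $\sum_t\mu_t(\pi)\le W$ and $\mu_t(\pi)\max f_t\le W$.

*A signed density.* Let $\mathcal M$ consist of the vectors $\lambda\in\mathbb F_q^{\mathcal E}$ with at most $d$ nonzero entries. With $\omega$ a primitive complex $q$th root of unity, define on $\mathbb F_q^m$

$$\Psi(a)=\sum_{\lambda\in\mathcal M}\omega^{\sum_e\lambda_e(\sum_{i\in e}a_i-b_e)}.$$

This function is real and satisfies $|\Psi|\le\Delta$, where $\Delta=|\mathcal M|=m^{O(d)}$.

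Any $j$ edges with $1\le j\le2d$ form a hyperforest. They span at least $2j+1$ vertices, of which at least $j+2$ have degree one. A combination of these edges with nonzero coefficients therefore involves at least $j+2$ variables.

It follows that, for $T\subseteq[m]$ with $|T|\le d$, the $\lambda\in\mathcal M$ whose linear forms involve only variables of $T$ form a subspace. Their terms add up to a function $\Psi_T\ge0$. We have $\Psi_\emptyset=1$, and $\Psi_e$ vanishes wherever equation $e$ is violated. By orthogonality of characters, $\mathbb E\Psi=1$ and $\mathbb E[\Psi\nu]=0$. Multiplying (12) by $\Psi(a_\pi)$ and averaging gives

$$-1=\sum_t\mu_t(\pi)\,\mathbb E[\Psi(a_\pi)f_t(a)]. \tag{13}$$

*Choice of the costs.* Put $\Theta=4(s+1)W\Delta$ and $\zeta=1/(4W\Delta)$. For every $\pi$, the terms of (13) with $\max f_t>\Theta$ have total absolute value at most $1/4$.

Every other density $f_t$ has relative entropy at most $\ln\Theta$ from uniform. Call a nonzero linear form $\ell$ in at most $3d$ of the $mN$ variables *biased* if $|\mathbb E[f_t\omega^\ell]|>\zeta$. By Pinsker's inequality, the distribution of a biased form under $f_t$ has relative entropy at least $\zeta^2/2$.

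Linearly independent forms are independent under the uniform distribution, so their relative entropies sum to at most $\ln\Theta$. A maximal independent family of biased forms thus has at most $2\zeta^{-2}\ln\Theta$ members. All biased forms are consequently supported on a set $Z_t$ with

$$|Z_t|\le6d\,\zeta^{-2}\ln\Theta\le\sqrt N,$$

where the last inequality holds by the choice of $C$.

A uniform $\pi$ selects more than $d$ elements of $Z_t$ with probability at most $N^{-(d+1)/2}$. Since $s+1\le N^{d/2}$, some $\pi$ selects at most $d$ elements from every $Z_t$. Fix this $\pi$, and let $T_t=\{i:(i,\pi_i)\in Z_t\}$. No term of $\Psi-\Psi_{T_t}$ has a biased form, so

$$\mathbb E[\Psi(a_\pi)f_t(a)]\ge\mathbb E[\Psi_{T_t}(a_\pi)f_t(a)]-\Delta\zeta\ge-\frac1{4W}.$$

The right side of (13) is then at least $-1/2$, a contradiction.

Hence some $c_\pi$ has relaxed value below 2 and optimum at least $g$. Since $n\le m^{4c_0C}$, we have $g/2>n^\varepsilon$ for some $\varepsilon>0$ independent of $m$. *QED*

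*Corollary.* For a hereditary class $\mathcal C$, the following are equivalent: (i) $\mathcal C$ is monadically dependent; (ii) the nested Hull relaxation of every template has gap $n^{o(1)}$ on $\mathcal C$; (iii) every linear template has linear relaxations of size $n^{O(1)}$ and gap $n^{o(1)}$ on $\mathcal C$.

*Proof.* Theorem 1 gives (i)$\Rightarrow$(ii). The nested Hull relaxation of a linear template has polynomial size, which gives (ii)$\Rightarrow$(iii). Theorem 2 gives (iii)$\Rightarrow$(i). *QED*

## 4. Examples

### 4.1. Loss of Tightness in the Equivalent Single-level GDP

Theorem 1 fails if the nesting is removed. Take an edgeless graph with $p=n-1$ processes and one shared utility $o$, marked by a color. One process must be selected, and it needs either the shared utility or its own:

$$\min\sum_{v\in V}x_v\qquad\text{s.t.}\quad\bigvee_{v\ne o}\begin{bmatrix}Y_v\\ \begin{bmatrix}W_{v1}\\x_o\ge1\end{bmatrix}\vee\begin{bmatrix}W_{v2}\\x_v\ge1\end{bmatrix}\end{bmatrix},\qquad0\le x\le1.$$

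The optimum and the nested Hull bound both equal 1, with or without the upper bounds.

The Equivalent Single-level GDP extracts each inner disjunction and adds a slack disjunct $W_{v0}$. Its Hull relaxation admits

$$x_o=y_v=w_{v1}=1/p,\qquad x_v=w_{v2}=0,\qquad w_{v0}=1-1/p\qquad(v\ne o).$$

Each outer disjunct receives the copy $x/p$, and each extracted disjunction gives all of $x$ to its first disjunct. The gap is therefore at least $n-1$. These indicator values are an average of feasible assignments, so no valid inequality on the indicators alone removes the point.

### 4.2. Multi-tier Supply Design

Suppose that every customer needs an eligible plant with enough capacity. Each input of that plant must be secured, either by a prescribed number of contracted suppliers or by pooled storage:

$$\bigwedge_{u\text{ customer}}\ \bigvee_{v\text{ eligible for }u}\begin{bmatrix}x_v\ge d_v\\ \displaystyle\bigwedge_{w\text{ input of }v}\Big(\Lambda\big(m_w,[x_y\ge1]\ \forall y\in T_1(w)\big)\ \vee\sum_{y\in T_2(w)}\ln(1+x_y)\ge b_w\Big)\end{bmatrix}.$$

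Eligibility, inputs, and the two scopes may be given by any data formulas, such as reachability in five steps. This is a template with all three kinds of constraints.

Theorem 1 applies when the whole index graph is planar, has bounded degree, or more generally comes from a nowhere dense class (Adler & Adler, 2014). It also applies on classes of bounded twin-width (Bonnet et al., 2022b). These include dense data, such as the ancestor relation of a scenario tree or the overlap relation of time windows of equal length.

### 4.3. Products of Index Sets

Suppose that a model has a vertex for every pair in $I\times T$, joined to its two coordinates, and that both sets grow without bound. Coloring the pairs encodes an arbitrary bipartite graph, so this class is not monadically dependent. Theorem 2 applies to its hereditary closure.

A particular multi-period model on such data may still have a strong relaxation. However, no linear reformulation method of polynomial size achieves a subpolynomial gap for all linear templates on this class.

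## 5. Conclusions

This work identifies when nested disjunctions give strong relaxations for monotone first-order GDP. On monadically dependent classes of data, the nested Hull relaxation of every fixed template is within $n^{o(1)}$ of the optimum. For linear templates with rational data, one linear program therefore estimates the optimal value to this factor in polynomial time. On every other hereditary class, some linear template forces a polynomial gap on all cost-independent linear relaxations of polynomial size. The Equivalent Single-level GDP has no comparable guarantee.

The results are asymptotic, and they do not cover equalities or *at most* rules that destroy monotonicity. Some restriction of this kind is needed, since such rules can express the NP-complete problem of 3-coloring a planar graph. Future work could determine the dense classes on which the nested Hull gap is constant, and turn the sharing argument of Lemma 5 into a practical rounding method.

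## References

Adler, H., & Adler, I. (2014). Interpreting nowhere dense graph classes as a classical notion of model theory. *European Journal of Combinatorics*, 36.

Balas, E. (1985). Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods*, 6.

Baldwin, J. T., & Shelah, S. (1985). Second-order quantifiers and the complexity of theories. *Notre Dame Journal of Formal Logic*, 26.

Bonnet, É., Braunfeld, S., Eleftheriadis, I., Geniet, C., Mählmann, N., Pilipczuk, M., Przybyszewski, W., & Toruńczyk, S. (2025). Separability properties of monadically dependent graph classes. *ICALP*.

Bonnet, É., Dreier, J., Gajarský, J., Kreutzer, S., Mählmann, N., Simon, P., & Toruńczyk, S. (2022a). Model checking on interpretations of classes of bounded local cliquewidth. *LICS*.

Bonnet, É., Kim, E. J., Thomassé, S., & Watrigant, R. (2022b). Twin-width I: Tractable FO model checking. *Journal of the ACM*, 69.

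Ceria, S., & Soares, J. (1999). Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86.

Chan, S. O., Lee, J. R., Raghavendra, P., & Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63.

Chan, T. M., Grant, E., Könemann, J., & Sharpe, M. (2012). Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*.

Chazelle, B., & Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4.

Chen, X., Cheng, Y., & Tang, B. (2016). On the recursive teaching dimension of VC classes. *NIPS*.

Dawar, A., Grohe, M., Kreutzer, S., & Schweikardt, N. (2006). Approximation schemes for first-order definable optimisation problems. *LICS*.

Dreier, J., Mählmann, N., McCarty, R., Pilipczuk, M., & Toruńczyk, S. (2026a). Neighborhood complexity and radius-1 merge-width in monadically dependent graph classes. arXiv:2607.10941.

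Dreier, J., Mählmann, N., Pilipczuk, M., & Toruńczyk, S. (2026b). Monadically dependent graph classes have almost bounded merge-width. arXiv:2611.06804.

Dreier, J., Mählmann, N., & Toruńczyk, S. (2024). Flip-breakability: A combinatorial dichotomy for monadically dependent graph classes. *STOC*.

Dreier, J., Mählmann, N., & Toruńczyk, S. (2026c). First-order model checking on monadically dependent graph classes. arXiv:2611.08143.

Dumas, M. (2026). Constant-factor approximation of maximum distance-2 independent set in graphs of bounded merge-width. arXiv:2606.31369.

Dvořák, Z. (2022). Approximation metatheorems for classes with bounded expansion. *SWAT*. arXiv:2103.08698.

Erdős, P., & Hajnal, A. (1966). On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae*, 17.

Eshel, S., & Kaplan, I. (2021). On uniform definability of types over finite sets for NIP formulas. *Journal of Mathematical Logic*, 21.

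Feferman, S., & Vaught, R. L. (1959). The first order properties of products of algebraic systems. *Fundamenta Mathematicae*, 47.

Fiorini, S., Huynh, T., & Weltge, S. (2021). Strengthening convex relaxations of 0/1-sets using Boolean formulas. *Mathematical Programming*, 190.

Gajarský, J., Hliněný, P., & Tiwary, H. R. (2018). Parameterized extension complexity of independent set and related problems. *Discrete Applied Mathematics*, 248.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259.

Moran, S., & Yehudayoff, A. (2016). Sample compression schemes for VC classes. *Journal of the ACM*, 63.

Perez, H. D., & Grossmann, I. E. (2023). Extensions to generalized disjunctive programming: Hierarchical structures and first-order logic. arXiv:2303.04375.

Raman, R., & Grossmann, I. E. (1994). Modelling and computational techniques for logic based integer programming. *Computers & Chemical Engineering*, 18.

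Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.

Toruńczyk, S. (2023). Flip-width: Cops and robber on dense graphs. *FOCS*.

Valiant, L. G., & Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

Vapnik, V. N., & Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16.

Vecchietti, A., & Grossmann, I. E. (2000). Modeling issues and implementation of language for disjunctive programming. *Computers & Chemical Engineering*, 24.
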